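\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\D}{\bm{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\title{Tensor train manifolds: curvature bounds without singular values via triangular truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curvature bounds for tensor train manifolds say that a short chord is almost tangent. They become void when an unfolding has a small singular value, and we determine what remains true in that case. For any two tensors of order $d$ with tensor train ranks at most $r$, the projection of their chord onto the tangent space at one of its two ends retains at least a fraction $c/\min(r,\log d)$ of its length. We construct tensors with binary modes for which the fraction is at most $C/\min(r/\log r,\log d)$ at both ends. Here $c,C>0$ are absolute constants. Thus, over all ranks, the worst case is of order $1/\log d$, whereas for matrices it is a constant. As a consequence, any two points of a tensor train variety are joined inside it by a path that is $O(\min(r,\log d))$ times as long as their chord. We also bring the harmonic mean bound of Budzinskiy and Zamarashkin to a form that does not depend on $d$ and is optimal within a factor of two.
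\end{abstract}

\tableofcontents

\section{Introduction}

Riemannian methods for low-rank problems replace the error of the current approximation by its projection onto a tangent space. Their analysis therefore needs a \textit{curvature bound}, which says how much of the difference between two low-rank objects survives this projection.

In this work, we study such bounds for the tensor train (TT) format \cite{Oseledets}. Our starting point is the bound that Budzinskiy and Zamarashkin \cite{BZ} derived for their analysis of TT completion, with tensors of high order and ill-conditioned unfoldings in mind. We ask how far its dependence on the order and on the singular values can be reduced.

It helps to begin with matrices, where the picture is simple. Let $X$ and $Y$ have rank $r$, let $\cP_X$ and $\cP_Y$ be the orthogonal projections onto the tangent spaces of the rank-$r$ manifold, and let $\sigma(X)$ be the smallest positive singular value of $X$.

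\begin{theorem}[\cite{Wei}, Lemma 4.1]\label{thm:matrix}
Matrices $X$ and $Y$ of equal rank satisfy
\[
\|(\Id-\cP_Y)X\|_F\le \frac{\|X-Y\|_F^2}{\sigma(X)},\qquad
\|\cP_X-\cP_Y\|\le \frac{2\|X-Y\|_F}{\sigma(X)}.
\]
\end{theorem}

These estimates say nothing once $\sigma(X)\le\|X-Y\|_F$, and the chord $D=X-Y$ can then be almost normal at one of its ends. It cannot be almost normal at both. Let $U$ and $V$ be orthonormal bases of the column space of $X$ and the row space of $Y$. The orthogonal decomposition $D=UU^TD+(I-UU^T)DVV^T$ gives
\begin{equation}\label{eq:matrix_chord}
\|D\|_F^2\le\|\cP_XD\|_F^2+\|\cP_YD\|_F^2 .
\end{equation}
This is a curvature bound without singular values. A related global fact is that low-rank matrices are \textit{Lipschitz normally embedded}.

\begin{theorem}[\cite{KPR}]\label{thm:kpr}
Two matrices $X$ and $Y$ of rank at most $r$ can be joined by a path of such matrices whose length is at most $2\sqrt2\,\|X-Y\|_F$.
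\end{theorem}

For tensors of order $d$, the counterpart of Theorem~\ref{thm:matrix} involves the smallest positive singular values $\sigma_1(\X),\ldots,\sigma_{d-1}(\X)$ of the unfoldings. Budzinskiy and Zamarashkin express it through their harmonic mean. An equivalent formulation is the following.

\begin{theorem}[\cite{BZ}, Lemma 3.1]\label{thm:bz}
Tensors $\X$ and $\Y$ of equal TT rank satisfy
\[
\|(\Id-\cP_{\Y})\X\|_F\le \|\X-\Y\|_F^2\sum_{k=1}^{d-1}\frac1{\sigma_k(\X)},\qquad
\|\cP_{\X}-\cP_{\Y}\|\le 2\|\X-\Y\|_F\sum_{k=1}^{d-1}\frac1{\sigma_k(\X)}.
\]
\end{theorem}

We want to know how much of the matrix picture persists when $d$ is large. We proceed in four steps:
\begin{enumerate}
\item replace the sums in Theorem~\ref{thm:bz} by their largest terms and show that no further gain is possible, apart from the factor $2$;
\item prove an analog of \eqref{eq:matrix_chord} with a constant $O(\min(r,\log d))$, where $r$ bounds the TT ranks;
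\item construct chords that are almost normal at both ends, so that the factor $\log d$ cannot be improved once $r\gtrsim\log d\,\log\log d$;
\item deduce an analog of Theorem~\ref{thm:kpr} with the constant from the second step.
\end{enumerate}
The first step is elementary. The second and third are our main results. Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:contrib} states the results and relates them to earlier work, Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:discussion} describes what is left open.

\section{Notation and preliminaries}\label{sec:notation}

Tensors are elements of $\Real^{n_1\times\ldots\times n_d}$ with $d\ge2$ and are written in bold. We use the Frobenius norm $\|\cdot\|_F$, its inner product, and the induced operator norm $\|\cdot\|$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ are absolute too, and $\log$ is the natural logarithm.

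The unfolding $X^{\langle k\rangle}$ is the matrix whose rows are indexed by the first $k$ indices of $\X$ and whose columns are indexed by the others. The TT rank of $\X$ is the tuple of the ranks of $X^{\langle1\rangle},\ldots,X^{\langle d-1\rangle}$. Tensors of TT rank $\bm r$ form a smooth manifold $\cM_{\bm r}$ \cite{HRS}. Those of TT rank at most $\bm r$ form a closed variety $\cM_{\le\bm r}$. We write $T_{\X}$ for the tangent space at $\X$ to the fixed-rank manifold that contains $\X$, with $T_{\bm 0}=\{\bm 0\}$, and $\cP_{\X}$ for the orthogonal projection onto it. Note that $\X\in T_{\X}$.

Let $\X\ne\bm 0$. For $1\le k<d$, the operator $\cL_k$ multiplies the $k$-th unfolding of its argument on the left by the orthogonal projection onto the column space of $X^{\langle k\rangle}$. The operator $\cR_k$ multiplies it on the right by the orthogonal projection onto the row space. Put $\cL_0=\cR_d=\Id$ and $\cL_d=0$. The ranges of $\cL_k$ decrease with $k$, so
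\[
\Delta_k=\cL_{k-1}-\cL_k,\qquad k=1,\ldots,d,
\]
are mutually orthogonal projections that add up to $\Id$. The formula of \cite{LOV} for the tangent projection reads
\begin{equation}\label{eq:projector}
\cP_{\X}=\sum_{k=1}^d\Delta_k\cR_k,\qquad \Id-\cP_{\X}=\sum_{k=1}^{d-1}\Delta_k(\Id-\cR_k).
\end{equation}
The $k$-th unfolding has constant rank on $\cM_{\bm r}$, and hence
\begin{equation}\label{eq:normal}
(\Id-\cL_k)(\Id-\cR_k)\Z=\bm 0,\qquad \Z\in T_{\X},\quad 1\le k<d .
\end{equation}

The operators of a second tensor $\Y\neq\bm 0$ are marked with a tilde. If $j\le k$, then each of $\cL_j,\Delta_j,\tilde\cL_j,\tilde\Delta_j$ commutes with $\cR_k$ and $\tilde\cR_k$, since they act on disjoint sets of modes. The chord is always denoted by $\D=\X-\Y$.

\section{Our contributions}\label{sec:contrib}

\subsection{Curvature bound with singular values}

Let $\sigma(\X)=\min_k\sigma_k(\X)$. With this quantity, Theorem~\ref{thm:matrix} holds for every order with unchanged constants.

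\begin{theorem}\label{thm:local}
All $\X,\Y\in\cM_{\bm r}$ satisfy
\[
\|(\Id-\cP_{\Y})\X\|_F\le\frac{\|\X-\Y\|_F^2}{\sigma(\X)},\qquad
\|\cP_{\X}-\cP_{\Y}\|\le\frac{2\|\X-\Y\|_F}{\sigma(\X)}.
\]
Conversely, for any positive numbers $\sigma_1,\ldots,\sigma_{d-1}$ there are a tensor $\X$ with mode sizes at most $9$ and $\sigma_k(\X)=\sigma_k$, and a sequence of tensors $\Y$ of the same TT rank, such that
\[
\|\X-\Y\|_F\to\sigma(\X),\qquad \|(\Id-\cP_{\Y})\X\|_F\ge\sigma(\X),\qquad \|\cP_{\X}-\cP_{\Y}\|=1 .
\]
\end{theorem}

Among all coefficients that depend only on $\sigma_1(\X),\ldots,\sigma_{d-1}(\X)$, the first one is therefore optimal, and the second is optimal within a factor of two. Theorem~\ref{thm:local} improves Theorem~\ref{thm:bz} by a factor of up to $d-1$. The bounds in \cite{LRSV,CLX} also grow with $d$. So do those of Bachmayr, Eisenmann, and Uschmajew \cite{BEU}, whose coefficients are of order $\sqrt d/\sigma$ and $d/\sigma$. Our proof follows that of \cite{BZ} and adds the orthogonality of the terms in \eqref{eq:projector}.

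\subsection{Curvature bound without singular values}

In the second half of Theorem~\ref{thm:local} we have $\|\cP_{\Y}\D\|_F/\|\D\|_F\to0$. A bound without singular values must thus use both ends of the chord, as \eqref{eq:matrix_chord} does.

\begin{definition}\label{def:K}
The chord constant $K(d,r)$ is the smallest $K$ such that
\[
\|\X-\Y\|_F\le K\max\big(\|\cP_{\X}(\X-\Y)\|_F,\ \|\cP_{\Y}(\X-\Y)\|_F\big)
\]
for all mode sizes and all tensors $\X,\Y$ of order $d$ whose TT ranks do not exceed $r$.
\end{definition}

In the form of Theorem~\ref{thm:bz}, this inequality becomes
\[
\min\big(\|(\Id-\cP_{\Y})\X\|_F,\ \|(\Id-\cP_{\X})\Y\|_F\big)\le\sqrt{1-K^{-2}}\;\|\X-\Y\|_F .
\]
It is also a global \L ojasiewicz inequality for $\frac12\|\X-\Y\|_F^2$ on $\cM_{\bm r}\times\cM_{\bm r}$, because the Riemannian gradient of this function is $(\cP_{\X}\D,-\cP_{\Y}\D)$.

By \eqref{eq:matrix_chord}, $K(2,r)\le\sqrt2$. That argument does not extend to $d\ge3$. The chord still splits into $d$ orthogonal pieces, but a middle piece combines the left cores of one tensor with the right cores of the other, and it need not be tangent at either end.

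\begin{theorem}\label{thm:upper}
For all $d\ge2$ and $r\ge1$,
\[
K(d,r)\le1+2\min\big(4r,\ \lceil\log_2d\rceil\big).
\]
\end{theorem}

The proof builds two tangent vectors by triangular truncation with respect to the chains of projections $(\cL_k)$ and $(\tilde\cL_k)$. Their form was suggested by the first-hit decomposition for Markov chains in \cite{BPP}. The logarithmic estimate for triangular truncation is classical \cite{KP}. For the estimate in terms of $r$ we borrow an idea of Culiuc and Treil \cite{CT}: insert a parameter into a monotone quantity, and then extrapolate a rational function of low degree in that parameter.

\subsection{Chords that are almost normal at both ends}

Since Theorem~\ref{thm:local} is free of $d$ and $r$, one might expect the same of the chord constant. Our main example shows that this is false.

\begin{theorem}\label{thm:lower}
There are absolute constants $C$ and $L_0$ with the following property. For every integer $L\ge L_0$ and every $d\ge e^{4L}$ there exist distinct tensors $\X,\Y\in\Real^{2\times\ldots\times2}$ of order $d$ and equal TT rank, with all ranks at most $L\log L+3$, such that
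\[
\max\big(\|\cP_{\X}(\X-\Y)\|_F,\ \|\cP_{\Y}(\X-\Y)\|_F\big)\le\frac CL\,\|\X-\Y\|_F .
\]
Consequently, $K(d,r)\ge c\min(r/\log r,\ \log d)$ for all $d,r\ge2$.
\end{theorem}

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\[
c\log d\le\sup_rK(d,r)\le C\log d,\qquad \frac{c\,r}{\log r}\le\sup_dK(d,r)\le Cr .
\]

The tensors in the example are of a familiar kind. Each describes a pair interaction whose strength is an exponential sum in the distance, which is the usual low-rank representation of long-range interactions \cite{CDV}. The two sums use interlaced geometric grids, in the spirit of Newman's approximation of the sign function \cite{Newman}. Normality to the manifold then corresponds to double zeros of a generating function, as in the optimality conditions for rational approximation \cite{ML}. The closest analytic precedent known to us is Bourgain's pair of Blaschke products for which $B_0B_1$ lies outside the closed ideal generated by $B_0^2$ and $B_1^2$ \cite{Bourgain}. We need control of the degrees and of the positions of the zeros, and we give a direct construction.

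\subsection{Length of paths}

For $\X,\Y\in\cM_{\le\bm r}$, let $\ell(\X,\Y)$ be the infimum of the lengths of the paths in $\cM_{\le\bm r}$ that join them.

\begin{theorem}\label{thm:path}
Let $r=\max_kr_k$. For all mode sizes and all $\X,\Y\in\cM_{\le\bm r}$,
\[
\ell(\X,\Y)\le K(d,r)\,\|\X-\Y\|_F\le\big(1+2\min(4r,\lceil\log_2d\rceil)\big)\|\X-\Y\|_F .
\]
\end{theorem}

The only earlier estimate that we know of is implicit in the projector-splitting integrator \cite{LOV,KLW}. It changes one core at a time and yields the factor $\sqrt d$. Theorem~\ref{thm:path} reduces this growth to $\log d$ and removes it for bounded ranks. We have not optimized the numerical constants, and the gain over $\sqrt d$ begins at orders of a few hundred.

\section{Proofs of main results}\label{sec:proofs}

\subsection{Curvature bound with singular values}

We start with an identity that is used throughout. For $k<d$ we have $\tilde\Delta_k\Y=\bm 0$, so $\tilde\Delta_k\D=\tilde\Delta_k\X$. If $j\ge k$, then $\cR_j$ fixes $\X$ and commutes with $\tilde\Delta_k$. This gives the first of the relations
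\begin{equation}\label{eq:key}
\cR_j\tilde\Delta_k\D=\tilde\Delta_k\D\quad(j\ge k),\qquad\qquad
\tilde\cR_k\Delta_j\D=\Delta_j\D\quad(k\ge j),
\end{equation}
and the second is symmetric to it. Both hold trivially for $j=k=d$.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Write $\sigma=\sigma(\X)$ and fix $k<d$. Let $X^{\langle k\rangle}=U\Sigma V^T$ be the reduced singular value decomposition. Since $U=X^{\langle k\rangle}V\Sigma^{-1}$, every matrix $M$ satisfies $\|MU\|_2\le\|MX^{\langle k\rangle}\|_F/\sigma$. The same holds for the transposed unfolding. Hence
\begin{equation}\label{eq:angles}
\|\tilde\Delta_k\cL_k\|\le\frac{\|\tilde\Delta_k\D\|_F}{\sigma},\qquad
\|(\Id-\tilde\cR_k)\cR_k\|\le\frac{\|(\Id-\tilde\cR_k)\X\|_F}{\sigma}\le\frac{\|\D\|_F}{\sigma}.
\end{equation}
The terms in \eqref{eq:projector} have orthogonal ranges. By \eqref{eq:key} and \eqref{eq:angles},
\[
\|(\Id-\cP_{\Y})\X\|_F^2=\sum_{k<d}\|(\Id-\tilde\cR_k)\cR_k\tilde\Delta_k\D\|_F^2
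\le\frac{\|\D\|_F^2}{\sigma^2}\sum_{k<d}\|\tilde\Delta_k\D\|_F^2\le\frac{\|\D\|_F^4}{\sigma^2}.
\]

Next, let $\Z\in T_{\X}$. By \eqref{eq:normal}, $\Z=\cR_k\Z+\cL_k(\Id-\cR_k)\Z$, and so
\[
\|\tilde\Delta_k(\Id-\tilde\cR_k)\Z\|_F\le\frac{\|\D\|_F}{\sigma}\|\tilde\Delta_k\Z\|_F+\frac{\|\tilde\Delta_k\D\|_F}{\sigma}\|\Z\|_F .
\]
Taking the Euclidean norm over $k$, we obtain $\|(\Id-\cP_{\Y})\cP_{\X}\|\le2\|\D\|_F/\sigma$. The left-hand side equals $\|\cP_{\X}-\cP_{\Y}\|$ because the two tangent spaces have the same dimension.

For the converse, take $\alpha\ge2\max_k\sigma_k$, put $\varepsilon_k=\sigma_k/\alpha$, and let $S_k=\operatorname{diag}(\sqrt{1-\varepsilon_k^2},\varepsilon_k,0)$. Let $\X$ be $\alpha$ times the outer product of $S_1,\ldots,S_{d-1}$, where the column index of $S_{k-1}$ and the row index of $S_k$ together form the $k$-th mode. The nonzero singular values of $X^{\langle k\rangle}$ are those of $\alpha S_k$, so $\sigma_k(\X)=\sigma_k$.

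Choose $k$ with $\sigma_k=\sigma(\X)$ and obtain $\Y$ by replacing $S_k$ with $\operatorname{diag}(\sqrt{1-\varepsilon_k^2},0,\eta)$, $\eta>0$. The TT ranks of both tensors equal $2$, and $\|\D\|_F\to\sigma(\X)$ as $\eta\to0$. Let $\Z$ be the part of $\X$ that comes from the entry $\varepsilon_k$ of $S_k$. It is tangent at $\X$, it is normal at $\Y$ by \eqref{eq:normal}, and $\langle\X,\Z\rangle=\|\Z\|_F^2=\sigma(\X)^2$. The two remaining claims follow.
\end{proof}

\subsection{Curvature bound without singular values}

We need to estimate the triangular truncation
\[
\cT=\sum_{j>k}\Delta_j\tilde\Delta_k=\sum_{j=1}^d\Delta_j(\Id-\tilde\cL_{j-1}).
\]
The rank enters through the following extrapolation inequality.

\begin{lemma}\label{lem:rational}
Let $g(t)=p(t)/\prod_{\nu=1}^r(1+w_\nu t)$, where $w_\nu\in[0,1]$ and $p$ is a real polynomial of degree less than $r$. Then
\[
g(0)^2\le\frac{6r}{\pi}\int_{\pi/(6r)}^{\pi}g\big(\sin^2(\theta/2)\big)^2\,d\theta .
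\]
\end{lemma}

\begin{proof}
Put $z=e^{i\theta}$ and $t=\sin^2(\theta/2)=(2-z-z^{-1})/4$. Define $\alpha_\nu\in[0,1)$ by $(1+\alpha_\nu)/(1-\alpha_\nu)=\sqrt{1+w_\nu}$. Then $1+w_\nu t=|1-\alpha_\nu z|^2/(1-\alpha_\nu)^2$. Setting $\alpha_{r+\nu}=\alpha_\nu$, we can write
\[
|g(t)|=|f(z)|,\qquad f(z)=\frac{P(z)}{\prod_{\nu=1}^{2r}(1-\alpha_\nu z)},\qquad \deg P<2r .
\]
Equip the space of all such $f$ with the $L^2$ norm of normalized arc length on the unit circle. It has the orthonormal Takenaka--Malmquist basis
\[
\varphi_\nu(z)=\frac{\sqrt{1-\alpha_\nu^2}}{1-\alpha_\nu z}\prod_{\mu<\nu}\frac{z-\alpha_\mu}{1-\alpha_\mu z},\qquad \nu=1,\ldots,2r .
\]
On the circle, $|\varphi_\nu|^2\le(1+\alpha_\nu)/(1-\alpha_\nu)\le\sqrt2$. The Cauchy--Schwarz inequality gives $|f|^2\le3r\|f\|^2$ there. The arc $|\theta|\le\pi/(6r)$ has measure $1/(6r)$, so it carries at most half of $\|f\|^2$. Therefore
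\[
g(0)^2=|f(1)|^2\le3r\|f\|^2\le 3r\cdot\frac2\pi\int_{\pi/(6r)}^\pi g\big(\sin^2(\theta/2)\big)^2\,d\theta. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:triangular}
If the TT ranks of $\X$ do not exceed $r$, then $\|\cT\|\le\min(4r,\lceil\log_2d\rceil)$.
\end{lemma}

\begin{proof}
Let $q=\lceil\log_2d\rceil$ and put $\Delta_j=\tilde\Delta_j=0$ for $d<j\le2^q$. For each pair $j>k$ there is exactly one dyadic interval $I\subset\{1,\ldots,2^q\}$ that has $k$ in its left half $I^-$ and $j$ in its right half $I^+$. Thus
\[
\cT=\sum_I\Big(\sum_{j\in I^+}\Delta_j\Big)\Big(\sum_{k\in I^-}\tilde\Delta_k\Big).
\]
Intervals of one length are disjoint, so together they contribute an operator of norm at most one. There are $q$ lengths, and hence $\|\cT\|\le q$.

For the second bound, fix a tensor $\Z$ and a number $t>0$. For $j=0,\ldots,d$, minimize
\[
\Phi_j(\bm V)=\|\bm V\|_F^2+t\,\|(\Id-\tilde\cL_j)(\Z-\bm V)\|_F^2
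\]
over the range of $\cL_j$. The minimizer is
\[
\bm V_j=t(\Id+t\cW_j)^{-1}\cL_j(\Id-\tilde\cL_j)\Z,\qquad \cW_j=\cL_j(\Id-\tilde\cL_j)\cL_j .
\]
As $j$ grows, the feasible subspace shrinks and the objective increases. By strong convexity,
\[
\Phi_j(\bm V_j)\ge\Phi_{j-1}(\bm V_j)\ge\Phi_{j-1}(\bm V_{j-1})+\|\bm V_j-\bm V_{j-1}\|_F^2 .
\]
We have $\Phi_0(\bm V_0)=0$ and $\Phi_d(\bm V_d)=t\|\Z\|_F^2$. Also $\Delta_j\bm V_j=\bm 0$, so that $\|\Delta_j\bm V_{j-1}\|_F\le\|\bm V_j-\bm V_{j-1}\|_F$. Summation gives $\sum_j\|\Delta_j\bm V_{j-1}\|_F^2\le t\|\Z\|_F^2$. In other words,
\begin{equation}\label{eq:resolvent}
\sum_{j=1}^d\|\bm G_j(t)\|_F^2\le\frac{\|\Z\|_F^2}{t},\qquad
\bm G_j(t)=\Delta_j(\Id+t\cW_{j-1})^{-1}\cL_{j-1}(\Id-\tilde\cL_{j-1})\Z .
\end{equation}
The quantity that we want is $\|\cT\Z\|_F^2=\sum_j\|\bm G_j(0)\|_F^2$.

Clearly $\bm G_1=\bm 0$. For $j\ge2$, the operator $\cW_{j-1}$ acts only on the first $j-1$ modes. On the range of $\cL_{j-1}$ it is the Kronecker product of an identity with a symmetric matrix of size $r_{j-1}\le r$ whose eigenvalues lie in $[0,1]$. Every entry of $\bm G_j(t)$ therefore has the form required by Lemma~\ref{lem:rational}. We sum that lemma over the entries and over $j$ and use \eqref{eq:resolvent}:
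\[
\|\cT\Z\|_F^2\le\frac{6r}{\pi}\int_{\pi/(6r)}^\pi\frac{\|\Z\|_F^2\,d\theta}{\sin^2(\theta/2)}
=\frac{12r}{\pi}\cot\Big(\frac{\pi}{12r}\Big)\|\Z\|_F^2\le\Big(\frac{12r}{\pi}\Big)^2\|\Z\|_F^2 .
\]
It remains to note that $12/\pi<4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If one tensor is zero, the chord is tangent at the other. Otherwise, define
\[
\bm A=\sum_{j\ge k}\Delta_j\tilde\Delta_k\D,\qquad \bm B=\sum_{k>j}\tilde\Delta_k\Delta_j\D .
\]
By \eqref{eq:key}, each term of $\bm A$ lies in the range of $\Delta_j\cR_j$, and each term of $\bm B$ lies in the range of $\tilde\Delta_k\tilde\cR_k$. Hence $\bm A\in T_{\X}$ and $\bm B\in T_{\Y}$ by \eqref{eq:projector}. It follows that
\begin{equation}\label{eq:pairing}
\|\D\|_F^2=\sum_{j,k}\langle\Delta_j\D,\tilde\Delta_k\D\rangle=\langle\bm A,\D\rangle+\langle\bm B,\D\rangle=\langle\bm A,\cP_{\X}\D\rangle+\langle\bm B,\cP_{\Y}\D\rangle .
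\end{equation}
Let $\tau=\min(4r,\lceil\log_2d\rceil)$. The diagonal part $\sum_k\Delta_k\tilde\Delta_k$ has norm at most one, so Lemma~\ref{lem:triangular} gives $\|\bm A\|_F\le(1+\tau)\|\D\|_F$. With the two tensors exchanged, it gives $\|\bm B\|_F\le\tau\|\D\|_F$. The theorem now follows from \eqref{eq:pairing} and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Chords that are almost normal at both ends}

We first solve a problem for functions of one variable and then turn the solution into a pair of tensors.

Let $H^2$ be the space of power series $f=\sum_{t\ge0}f_tz^t$ with real square-summable coefficients. We view it as a subspace of $L^2$ on the unit circle with normalized arc length and write $\|f\|$ for its norm. For real $|\lambda|<1$ we have $\langle f,(1-\lambda z)^{-1}\rangle=f(\lambda)$.

Throughout this subsection, $L$ is a sufficiently large integer, and
\[
m=\lceil L\log L\rceil,\qquad h=\frac L{2m-1}\le\frac1{\log L},\qquad \delta=e^{-L}.
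\]
For $j=0,\ldots,2m-1$, put $a_j=e^{-jh}$ and $\lambda_j=(1-a_j)/(1+a_j)$. The even and the odd nodes define two Blaschke products,
\[
B_0(z)=\prod_{j\text{ even}}\frac{z-\lambda_j}{1-\lambda_jz},\qquad
B_1(z)=\prod_{j\text{ odd}}\frac{z-\lambda_j}{1-\lambda_jz}.
\]
Both have modulus one on the circle. The subspace $B_0B_1H^2$ consists of the functions that vanish at all the nodes, so its orthogonal complement is spanned by the functions $(1-\lambda_jz)^{-1}$.

\begin{lemma}\label{lem:blaschke}
There are $f\in H^2$ with $\|f\|=1$ and real numbers $c_j$ such that $g=\sum_jc_j(1-\lambda_jz)^{-1}$ satisfies
\[
\|g-B_0^2f\|\le\frac CL,\qquad \|g+B_1^2f\|\le\frac CL .
\]
\end{lemma}

\begin{proof}
All functions below take conjugate values at conjugate points. It is enough to estimate them at $z=e^{i\theta}$ with $0<\theta<\pi$. Put
\[
\omega=\tan(\theta/2),\qquad \eta=\arctan\omega+\arctan(\delta/\omega).
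\]

\textit{Step 1: the quotient $\phi=B_1/B_0$ is close to $i$.} The $j$-th Blaschke factor equals $(a_j+i\omega)/(a_j-i\omega)=\exp(2i\arctan(\omega e^{jh}))$. Let $\chi$ be the $2h$-periodic function that equals one on $(0,h)$ and zero on $(h,2h)$. Then
\[
\phi=e^{2i\Theta},\qquad \Theta=\int_0^L\frac{\chi(v)\,dv}{2\cosh(v+\log\omega)} .
\]
Extending the integral to $\Real$ changes it by at most $\eta$. We evaluate the extended integral with
\[
\chi(v)=\frac12+\sum_{\nu=1,3,5,\ldots}\frac2{\pi\nu}\sin\frac{\pi\nu v}{h},\qquad
\int_{\Real}\frac{e^{i\xi v}\,dv}{2\cosh v}=\frac{\pi}{2\cosh(\pi\xi/2)}.
\]
The partial sums of the series are uniformly bounded, so we may integrate term by term. The result is $\pi/4+O(e^{-\pi^2/(2h)})$. Since $h\le1/\log L$,
\begin{equation}\label{eq:phi}
\phi=i+O(\eta+1/L).
\end{equation}

\textit{Step 2: an analytic function with almost constant argument.} The function
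\[
M(z)=\frac{2}{1+\delta-(1-\delta)z}
\]
is analytic with positive real part in the closed unit disk. Let $\zeta=\log M$ and
\[
F=e^{\zeta/2}\sin(\pi\zeta/L)\in H^2 .
\]
On the circle, $M=(1-i\omega)/(\delta-i\omega)$. Therefore
\[
u:=\operatorname{Re}\zeta=\frac12\log\frac{1+\omega^2}{\delta^2+\omega^2}\in[0,L],\qquad
\operatorname{Im}\zeta=\frac\pi2-\eta .
\]
This formula shows that $e^{-u}\ge\sin\arctan\omega$ and $e^{u-L}\ge\sin\arctan(\delta/\omega)$. Hence $\eta\le\frac\pi2(e^{-u}+e^{u-L})$. We also have $\sin(\pi u/L)\le\pi\min(u,L-u)/L$, and so
\begin{equation}\label{eq:taper}
\eta\sin(\pi u/L)\le C/L .
\end{equation}
The imaginary part of $\zeta$ is bounded, which gives $\sin(\pi\zeta/L)=\sin(\pi u/L)+O(1/L)$. Together with \eqref{eq:taper}, this yields
\begin{equation}\label{eq:F}
F=e^{u/2}\big(e^{i\pi/4}\sin(\pi u/L)+O(1/L)\big).
\end{equation}
From \eqref{eq:phi}, \eqref{eq:taper}, and \eqref{eq:F} we obtain, on the whole circle,
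\begin{equation}\label{eq:twist}
|\phi\overline F-F|\le Ce^{u/2}/L,\qquad |\overline\phi\,\overline F+F|\le Ce^{u/2}/L .
\end{equation}

\textit{Step 3: norms.} We have
\[
\|e^{u/2}\|^2=\frac2\pi\int_0^\infty\frac{d\omega}{\sqrt{(1+\omega^2)(\delta^2+\omega^2)}}\le CL ,
\]
so the errors in \eqref{eq:twist} have norm at most $CL^{-1/2}$. For $e^{-2L/3}\le\omega\le e^{-L/3}$ we have $u=\log(1/\omega)+O(1)$, and \eqref{eq:F} gives $|F|^2\ge c/\omega$. Thus $\|F\|^2\ge cL$. Finally, $|F(0)|\le C/L$ because $0\le\zeta(0)\le\log2$.

Let $f=(F-F(0))/z\in H^2$, so that $\|f\|\ge c\sqrt L$. Let $g$ be the orthogonal projection onto $H^2$ of
\[
\overline zB_0B_1\overline F=\overline zB_0^2\,\phi\overline F=\overline zB_1^2\,\overline\phi\,\overline F .
\]
By \eqref{eq:twist}, this function lies within $CL^{-1/2}$ of both $B_0^2f$ and $-B_1^2f$. These two belong to $H^2$, so the same is true of $g$. Since $\overline z\overline F$ is orthogonal to $H^2$, the function $g$ is orthogonal to $B_0B_1H^2$ and has the required form. We finish by dividing $f$ and $g$ by $\|f\|$.
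\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textit{Step 1: the tensors.} Take $f$ and $g$ from Lemma~\ref{lem:blaschke} and split $g=g^{(0)}+g^{(1)}$ into the terms with even and odd $j$. After an arbitrarily small change of the $c_j$, we may assume that all $c_j$ and both constant terms $g^{(0)}(0)$, $g^{(1)}(0)$ are nonzero.

Let the indices of each mode be $0$ and $1$. For $1\le k<l\le d$, let $\bm E_{k,l}$ be the canonical basis tensor whose multi-index has ones exactly at the positions $k$ and $l$. For $\psi\in H^2$, define
\begin{equation}\label{eq:J}
\cJ\psi=\sum_{1\le k<l\le d}\psi_{l-k-1}\bm E_{k,l},\qquad
\|\cJ\psi\|_F^2=\sum_{t=0}^{d-2}(d-1-t)\psi_t^2\le d\,\|\psi\|^2 .
\end{equation}
We set $\X=\cJ g^{(0)}$ and $\Y=-\cJ g^{(1)}$. Then $\D=\cJ g$.

Group the rows and columns of $X^{\langle k\rangle}$ by the number of ones in their multi-indices. At most three blocks are nonzero, and they share no rows or columns. One is a single column, which is nonzero exactly when $k\ge2$. Another is a single row, which is nonzero exactly when $d-k\ge2$. The third has the entries
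\begin{equation}\label{eq:hankel}
\sum_{j\text{ even}}c_j\,\lambda_j^{k-k'}\lambda_j^{l'-k-1},\qquad 1\le k'\le k<l'\le d,
\end{equation}
where $k'$ and $l'$ are the positions of the ones and $0^0=1$. This block is a product of two Vandermonde matrices with an invertible diagonal matrix between them. As $d\ge2m$, one of the two has rank $m$, so the block has rank $\min(k,d-k,m)$. The same count applies to $\Y$. The two tensors thus have equal TT ranks, none of which exceeds $m+2\le L\log L+3$.

\textit{Step 2: the chord is long.} Put $p=\lceil e^{2L}\rceil$ and $N=mp$. Since $0\le\lambda_j\le e^{-\delta}$, we have $\lambda_j^p\le\exp(-e^L)$. For large $L$, therefore,
\[
\prod_{j=0}^{2m-1}(1+\lambda_j^p)-1\le\frac1L,\qquad 2N\le e^{3L}\le de^{-L}.
\]
The polynomial $\gamma(z)=\prod_j(z^p-\lambda_j^p)$ vanishes at all the nodes, so $g$ is orthogonal to $\gamma H^2$. On the circle, $|\gamma-z^{2N}|\le1/L$. Hence $|\langle g,z^{2N}\psi\rangle|\le\|g\|\,\|\psi\|/L$ for every $\psi\in H^2$, which means that $\sum_{t\ge2N}g_t^2\le\|g\|^2/L^2$. Lemma~\ref{lem:blaschke} also gives $\|g\|\ge1-C/L$. By \eqref{eq:J},
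\begin{equation}\label{eq:long}
\|\D\|_F^2\ge(d-2N)(1-L^{-2})\|g\|^2\ge d/2 .
\end{equation}

\textit{Step 3: the tangent parts are short.} The function
\[
\beta(z)=B_0(z)\prod_{j\text{ even}}(1-\lambda_j^pz^p)=\sum_{a=0}^N\beta_az^a
\]
is a polynomial of degree at most $N$. It vanishes at the even nodes and satisfies $|\beta-B_0|\le1/L$ on the circle. Lemma~\ref{lem:blaschke} and \eqref{eq:J} then give
\begin{equation}\label{eq:close}
\|\D-\cJ(\beta^2f)\|_F\le C\sqrt d/L .
\end{equation}
Expanding the product $\beta^2f$, we find
\begin{equation}\label{eq:expansion}
\cJ(\beta^2f)=\sum_{1\le k<l\le d}f_{l-k-1}\Z_{k,l},\qquad
\Z_{k,l}=\sum_{a,b=0}^N\beta_a\beta_b\bm E_{k-a,\,l+b},
\end{equation}
where the terms with $k-a<1$ or $l+b>d$ are omitted.

Suppose that $k>N$ and $l\le d-N$, so that nothing is omitted. The $k$-th unfolding of $\Z_{k,l}$ is then a matrix $xy^T$ supported in the block \eqref{eq:hankel}, with $x_{k-a}=\beta_a$ and $y_{l+b}=\beta_b$. For every even $j$,
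\[
\sum_{k'\le k}x_{k'}\lambda_j^{k-k'}=\beta(\lambda_j)=0,\qquad
\sum_{l'>k}y_{l'}\lambda_j^{l'-k-1}=\lambda_j^{l-k-1}\beta(\lambda_j)=0 .
\]
So $x$ is orthogonal to the column space of $X^{\langle k\rangle}$, and $y$ is orthogonal to its row space. By \eqref{eq:normal}, $\cP_{\X}\Z_{k,l}=\bm 0$.

For each value of $l-k$ there are at most $2N$ other pairs $(k,l)$. Their coefficients in \eqref{eq:expansion} form an array of Euclidean norm at most $\sqrt{2N}$. Their total contribution is obtained by convolving this array with the coefficients of $\beta$ in each of its two indices and then discarding some entries. This map has norm at most $\max_{|z|=1}|\beta(z)|^2\le4$. Together with \eqref{eq:close}, we get
\[
\|\cP_{\X}\D\|_F\le C\sqrt d/L+4\sqrt{2N}\le C\sqrt d/L .
\]
The same argument with the odd nodes, $B_1$, and $-f$ bounds $\|\cP_{\Y}\D\|_F$. Comparison with \eqref{eq:long} proves the first assertion.

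For the second, take $L=\lfloor\min(r/(2\log r),\frac14\log d)\rfloor$. If $L\ge L_0$, then $d\ge e^{4L}$ and $L\log L+3\le r$, so $K(d,r)\ge L/C$. Otherwise the claim follows from $K(d,r)\ge1$.
\end{proof}

\subsection{Length of paths}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
We first check that $\ell$ is finite and continuous, using the sweep of \cite{LOV}. If one tensor is zero, the segment between the two lies in $\cM_{\le\bm r}$. Otherwise, put $\Y_k=\cL_k\Y$ for $0\le k<d$ and $\Y_d=\X$. Then $\Y_0=\Y$ and $\Y_k-\Y_{k-1}=\Delta_k\D$.

The segment from $\Y_{k-1}$ to $\Y_k$ is fixed by $\cL_{k-1}$ and by $\tilde\cR_k$. For any of its points, the column space of the $j$-th unfolding lies in that of $X^{\langle j\rangle}$ when $j<k$, and the row space lies in that of $Y^{\langle j\rangle}$ when $j\ge k$. The segment therefore lies in $\cM_{\le\bm r}$, and
\[
\ell(\X,\Y)\le\sum_k\|\Delta_k\D\|_F\le\sqrt d\,\|\X-\Y\|_F .
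\]
By the triangle inequality, $\ell$ is continuous.

Let $K=K(d,r)$ and fix $K'>K$. The function
\[
\Psi(\X',\Y')=\ell(\X,\X')+\ell(\Y,\Y')+K'\|\X'-\Y'\|_F
\]
is continuous and coercive on the closed set $\cM_{\le\bm r}\times\cM_{\le\bm r}$. Let $(\X',\Y')$ be a minimizer, and suppose that $\D'=\X'-\Y'$ is nonzero. By Definition~\ref{def:K} and symmetry, we may assume that $\|\cP_{\X'}\D'\|_F\ge\|\D'\|_F/K$.

The fixed-rank manifold through $\X'$ lies in $\cM_{\le\bm r}$. Move $\X'$ for a time $t$ along a smooth unit-speed curve in this manifold that starts in the direction $-\cP_{\X'}\D'$. The first term of $\Psi$ grows by at most $t$, while the last decreases by at least $tK'/K-o(t)$. This contradicts minimality. Hence $\X'=\Y'$, and
\[
\ell(\X,\Y)\le\Psi(\X',\Y')\le\Psi(\X,\Y)=K'\|\X-\Y\|_F .
\]
Letting $K'\to K$ and applying Theorem~\ref{thm:upper} completes the proof.
\end{proof}

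\section{Discussion}\label{sec:discussion}

The results separate two scales. For chords shorter than the smallest singular value, TT manifolds obey the curvature bounds of matrices, whatever the order. In particular, the convergence theorem for TT recovery in \cite[Theorem 3.2]{BZ} uses the singular values only through Theorem~\ref{thm:bz}, so Theorem~\ref{thm:local} enlarges its radius of convergence by a factor of up to $d-1$. For longer chords, tensors behave differently from matrices. A matrix chord makes an angle of at most $45^\circ$ with one of its two tangent spaces. For a TT chord both angles can be $\pi/2-O(1/\log d)$, and this rate is the worst possible.

Two questions remain open. The first is the factor $\log r$ between our bounds on $\sup_dK(d,r)$. It comes from Lemma~\ref{lem:blaschke}, where each of the $L$ scales receives about $\log L$ nodes in order to reach the accuracy \eqref{eq:phi}.

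The second concerns paths. Theorem~\ref{thm:lower} is a lower bound for the chord constant only, and we have not shown that Theorem~\ref{thm:path} is sharp. A short path may leave $\X$ in a direction almost orthogonal to the chord, as a half-circle does. Whether $\ell(\X,\Y)/\|\X-\Y\|_F$ is bounded by an absolute constant on all TT varieties is unknown to us. Our example shows that such a bound cannot be proved by decreasing the distance between the two tensors at a constant rate per unit length.

\end{document}
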